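# On repulsion of Newton-type iterates with randomized stepsizes from noncritical Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov argued that when a damped Newton (e.g., SQP) method converges to a point where equality constraints are degenerate, its dual limit is unlikely to be a noncritical multiplier. Their argument needs an assumption on the directions of the iterates, leaves a singular case open, and is heuristic for nonquadratic data. We prove that this event has probability zero if the unit stepsize is slightly perturbed at random. The perturbation may be of the order of the Newton step, so that quadratic convergence at regular solutions is retained. The result holds for a $C^3$ objective and linearly independent real-analytic constraint functions, from every starting point outside a null set. Nothing is assumed about the corank of the constraint Jacobian, second-order conditions, or genericity. With inequality constraints, under similar assumptions, the dual limit of SQP is almost surely critical or a vertex of the multiplier set. Examples show that the conclusion can fail for constant stepsizes, for much smaller perturbations, and for flat constraints.

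**Keywords** Degenerate constraints · Critical multiplier · Newton method · SQP · Random stepsize

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\ \text{ subject to } F(x)=0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$ are of class $C^3$. Write $z=(x,\lambda)$ and

$$L(z)=f(x)+\langle\lambda,F(x)\rangle,\qquad \Phi(z)=\Big(\frac{\partial L}{\partial x}(z),\,F(x)\Big).$$

A point $\bar x$ is stationary if its multiplier set $\Lambda(\bar x)=\{\lambda\mid\Phi(\bar x,\lambda)=0\}$ is nonempty. It is *degenerate* if $\operatorname{rank}F'(\bar x)<l$. A multiplier $\bar\lambda$ satisfies the second-order sufficient condition (SOSC) if

$$\Big\langle\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)\xi,\xi\Big\rangle>0\quad\forall\,\xi\in\ker F'(\bar x)\setminus\{0\}. \tag{2}$$

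**Definition 1** ([2, 5]) A multiplier $\bar\lambda\in\Lambda(\bar x)$ is *critical* if $\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)\xi\in\operatorname{im}(F'(\bar x))^{\rm T}$ for some nonzero $\xi\in\ker F'(\bar x)$. Otherwise it is *noncritical*.

Multipliers satisfying (2) are noncritical. The damped Newton scheme studied in [5], which includes linesearch SQP, is

$$z^{k+1}=z^k+(\alpha_k\xi^k,\beta_k\eta^k),\qquad \Phi(z^k)+\Phi'(z^k)d^k=0,\qquad d^k=(\xi^k,\eta^k), \tag{3}$$

with stepsizes

$$0<\check\alpha\le\alpha_k\le\hat\alpha,\qquad \beta_k\ge\check\beta>0. \tag{4}$$

We take $d^k=0$ if $\Phi(z^k)=0$. A run ends if the Newton equation has no solution. Statements about limits refer to runs that do not end.

Izmailov and Solodov [5] found that at degenerate points the sequence $\{\lambda^k\}$ persistently approaches critical multipliers, and that this is what makes convergence slow. Their main result [5, Proposition 1] concerns the case $f'(\bar x)=0$, $F'(\bar x)=0$. Suppose that the data are quadratic, and that $x^k$ and $x^k+\xi^k$ approach $\bar x$ along a common line, at least on a subsequence (their assumption (A3)). Then the dual limit is critical, or else a certain matrix associated with that line is singular. For nonquadratic data and for $F'(\bar x)\neq0$, the argument relies on lower bounds that are expected but not proved [5, Remark 1 and Sect. 3].

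Later work examined inequality constraints [6] and other methods [7]; see the survey [9]. Local attraction to critical multipliers was proved for fully quadratic problems by Uskov [14] and by Izmailov and Uskov [10]. Izmailov, Kurennoy and Solodov [3] proved attraction to critical solutions of general equations under a 2-regularity condition. These theorems provide large sets of starting points attracted to particular critical solutions. They do not exclude convergence to noncritical multipliers from other points. We know of no published result that does so for general data.

Such a result cannot hold for all stepsizes satisfying (4), as the examples in Sect. 5 show. We prove it for almost all stepsizes of the form

$$\alpha_k=\frac1{1+\delta_k\zeta_k},\qquad c\min\{1,\|d^k\|\}\le\delta_k\le\frac1{10}, \tag{5}$$

where the $\zeta_k$ are independent and uniform on $[-1,1]$, and $c\in(0,1/10]$ is arbitrarily small. Two choices are of particular interest.

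- If $\delta_k\equiv c$, the stepsizes do not depend on the iterates.
- If $\delta_k=c\min\{1,\|d^k\|\}$ and $\beta_k\in\{1,\alpha_k\}$, then $z^{k+1}=z^k+d^k+O(\|d^k\|^2)$. Local quadratic convergence is therefore preserved at solutions where $\Phi'$ is nonsingular.

Our main result is Theorem 1. For real-analytic $F$ and stepsizes (5), it says that from every starting point, almost surely, convergence to $(\bar x,\bar\lambda)$ with $\bar\lambda$ noncritical implies

$$F(x^0)\in\operatorname{im}F'(\bar x).$$

Assumption (A3), the singular alternative, and the restrictions to quadratic data and to $F'(\bar x)=0$ all disappear. The price is that the stepsizes are random, and that we consider the whole primal sequence rather than a subsequence. As in [5], convergence is assumed, not proved.

The conclusion is the one that holds for the Newton flow $\Phi(z(t))=e^{-t}\Phi(z^0)$. Let $P$ denote the orthogonal projector onto $(\operatorname{im}F'(\bar x))^\perp$. If the flow tends to a noncritical solution, the error bound in Lemma 1 below gives $\|x(t)-\bar x\|=O(e^{-t})$. Then $e^{-t}PF(x^0)=PF(x(t))=O(e^{-2t})$, so $PF(x^0)=0$. This is the mechanism behind the instability of noncritical solutions established in [4]. Our task is to make it survive long discrete steps.

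Using noise to avoid unstable points is a classical idea [12]. Random stepsizes were used by Sumi [13] for Newton's method on complex polynomials, and by Chen, Li and Lu [1] for coordinate descent. Our proof uses a geometric drift inequality of the kind familiar for Markov chains [11]. The new element is a Lyapunov function built from the Taylor forms of $PF$, which requires no nonsingularity assumption.

Section 2 treats the quadratic setting of [5] with deterministic stepsizes. Section 3 contains the main results, and Sect. 4 extends them to linesearch and to other noise distributions. Section 5 gives the counterexamples. Inequality constraints are considered in Sect. 6.

## 2 Quadratic problems with complete degeneracy

Let $\bar x=0$, $f(x)=\frac12\langle Ax,x\rangle$ and $F(x)=\frac12B[x,x]$, where $A$ is a symmetric matrix and $B$ is a symmetric bilinear mapping. Set $H_k=\frac{\partial^2L}{\partial x^2}(z^k)$ and $y^k=x^k+\xi^k$. The Newton equation becomes

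$$H_ky^k+(B[x^k])^{\rm T}\eta^k=0,\qquad B[x^k,y^k]=F(x^k). \tag{6}$$

**Proposition 1** *Let a trajectory of (3), (4) with $\hat\alpha<2$ converge to $(0,\bar\lambda)$, where $\bar\lambda$ satisfies SOSC. Suppose that $\alpha_k\ne1$ and $\|\eta^k\|=o(|1-\alpha_k|)$, as is the case if the stepsizes are bounded away from $1$. Then $F(x^k)=0$ for all large $k$.*

Neither (A3) nor 2-regularity is needed here, and the stepsizes may depend on the iterates in any way.

*Proof* By (6), $\|y^k\|=O(\|\eta^k\|\|x^k\|)$ and $\langle H_ky^k,y^k\rangle=-\langle\eta^k,F(x^k)\rangle$. By SOSC, the second relation gives

$$\|F(y^k)\|=O(\|y^k\|^2)=O(\|\eta^k\|\|F(x^k)\|).$$

Also by (6),

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^k,\qquad F(x^{k+1})=(1-\alpha_k)F(x^k)+\alpha_k^2F(y^k).$$

Thus step $k$ multiplies each of $\|x^k\|$ and $\|F(x^k)\|$ by $(1+o(1))|1-\alpha_k|$, and $\sup_k|1-\alpha_k|<1$. If $F(x^k)\ne0$ for some large $k$, then $\|F(x^k)\|/\|x^k\|^2$ grows geometrically from then on. This is impossible, since the ratio is bounded. □

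Equations (6) also give $\langle H_ky^k,x^k\rangle=2\langle H_ky^k,y^k\rangle$. At a multiplier satisfying SOSC, the limiting directions of $x^k$ and $y^k$ are therefore conjugate, whereas (A3) requires them to be parallel. In this setting, (A3) by itself rules out such a limit.

## 3 The general case

The probabilistic setting is as follows. There is a filtration $\{\mathcal F_k\}$ such that $z^k$, $d^k$ and $\delta_k>0$ are $\mathcal F_k$-measurable. The variable $\zeta_k$ is $\mathcal F_{k+1}$-measurable, independent of $\mathcal F_k$, and uniform on $[-1,1]$. The dual stepsizes $\beta_k\ge\check\beta>0$ are otherwise arbitrary. When $d^k=0$, the value of $\delta_k$ is immaterial. To keep all variables defined, we put $d^k=0$ once a run has ended.

**Theorem 1** *Let $F\in C^{m+1}$, $m\ge2$, and consider the process (3), (5) from any starting point. With probability one the following is true. If $\{x^k\}$ converges to some $\bar x$, $\{\lambda^k\}$ is bounded, and $\lambda^{k+1}-\lambda^k\to0$, then either some accumulation point of $\{\lambda^k\}$ is a critical multiplier, or*

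$$PF^{(j)}(\bar x)[x^k-\bar x]^j=0\quad\text{for all } j=2,\dots,m \text{ and all } k\ge0. \tag{7}$$

*If $F$ is real-analytic on $\mathbf R^n$, then (7) can be replaced by*

$$F(\bar x+t(x^k-\bar x))\in\operatorname{im}F'(\bar x)\quad\text{for all } t\in\mathbf R \text{ and all } k\ge0. \tag{8}$$

**Corollary 1** *Let the components of $F$ be real-analytic on $\mathbf R^n$ and linearly independent as functions. There is a Lebesgue null set $\mathcal N\subset\mathbf R^n$, depending only on $f$ and $F$, such that for every $x^0\notin\mathcal N$ and every $\lambda^0$ the following holds almost surely. If the process (3), (5) converges to $(\bar x,\bar\lambda)$ and $\bar x$ is degenerate, then $\bar\lambda$ is critical.*

The second theorem assumes no convergence and bounds the time spent near a noncritical multiplier.

**Theorem 2** *Let $\bar\lambda\in\Lambda(\bar x)$ be noncritical. Suppose that $F\in C^{m+1}$ and that $m\ge2$ is the least order for which $PF^{(m)}(\bar x)\ne0$. There are a neighborhood $U$ of $(\bar x,\bar\lambda)$ and constants $C>0$, $\rho\in(0,1)$ such that the process (3), (5) satisfies*

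$$\mathbb P\{z^1,\dots,z^N\text{ are defined and belong to }U\}\le\frac{C\rho^N}{\sigma}$$

*for all $N\ge1$ and all $z^0\in U$ with $x^0\ne\bar x$ and*

$$\sigma=\frac{\|PF^{(m)}(\bar x)[x^0-\bar x]^m\|}{\|x^0-\bar x\|^m}>0.$$

We comment on these statements before proving them.

The limit $\bar x$ in Theorem 1 may depend on the run. Conditions (7) and (8) include $k=0$, so they are explicit restrictions on the starting point. Some such restriction is unavoidable. In the setting of Sect. 2, if $F(x^k)=0$, then $d^k=(-x^k,0)$ solves the Newton equation. A feasible starting point can thus lead to any multiplier.

Linear independence in Corollary 1 is not a constraint qualification. If it fails, $\Phi'(z)$ is singular at every $z$. The corollary also shows that if a degenerate point has no critical multipliers, then the primal–dual sequence almost surely does not converge there.

In Theorem 2, the expected time to leave $U$ is $O(1+|\log\sigma|)$. It depends on the direction of $x^0-\bar x$, but not on how close $z^0$ is to the solution.

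We start with the only consequence of noncriticality that we use. Estimate (9) is known [8], and (10) is a quantitative form of [5, Proposition 2]. We include the short proof.

**Lemma 1** *Let $\bar z=(\bar x,\bar\lambda)$, where $\bar\lambda\in\Lambda(\bar x)$ is noncritical. There are $r>0$ and $C_1>0$ such that, for $\|z-\bar z\|\le r$,*

$$\|x-\bar x\|\le C_1\|\Phi(z)\|. \tag{9}$$

*If in addition $d=(\xi,\eta)$ solves the Newton equation at $z$ and $\|d\|\le r$, then*

$$\|x+\xi-\bar x\|\le C_1\|d\|\|x-\bar x\|. \tag{10}$$

*Proof* Let $\bar x=0$. If (9) fails, there are points $z^i\to\bar z$ with $x^i\neq0$, $\Phi(z^i)=o(\|x^i\|)$ and $x^i/\|x^i\|\to\chi$. Then $F'(0)\chi=0$, and

$$\frac{\partial^2L}{\partial x^2}(\bar z)x^i+(F'(0))^{\rm T}(\lambda^i-\bar\lambda)=o(\|x^i\|).$$

Hence $\frac{\partial^2L}{\partial x^2}(\bar z)\chi\in\operatorname{im}(F'(0))^{\rm T}$, a contradiction.

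Since $\Phi$ is affine in $\lambda$, locally

$$\Phi(z+d)-\Phi(z)-\Phi'(z)d=O(\|\xi\|\|d\|). \tag{11}$$

Applying (9) at $z+d$, we obtain

$$\|x+\xi\|=O(\|d\|\|\xi\|)=O\big(\|d\|(\|x\|+\|x+\xi\|)\big).$$

This gives (10) after decreasing $r$ and increasing $C_1$. □

**Lemma 2** *Let $\zeta$ be uniform on $[-1,1]$. For $h\ge0$, $a\in\mathbf R$ and $0<q<1/2$,*

$$\mathbb E\Big(\frac{|\zeta|+h}{|\zeta+a|}\Big)^q\le\frac{1+h}{\sqrt{1-4q^2}}.$$

*Proof* We have

$$\mathbb E(|\zeta|+h)^{2q}=\int_0^1(t+h)^{2q}dt\le\frac{(1+h)^2}{1+2q},$$

$$\mathbb E|\zeta+a|^{-2q}=\frac12\int_{a-1}^{a+1}|t|^{-2q}dt\le\frac1{1-2q}.$$

The Cauchy–Schwarz inequality finishes the proof. □

The next two statements involve only the primal sequence, with $\bar x=0$. For later use we allow backtracking:

$$x^{k+1}=x^k+\frac{\tau_k}{1+\delta_k\zeta_k}\,\xi^k. \tag{12}$$

Here $\xi^k\in\mathbf R^n$ and $\delta_k\in(0,1/10]$ are arbitrary $\mathcal F_k$-measurable variables, and $\tau_k\in\{1,\frac12,\frac14,\dots\}$ is $\mathcal F_{k+1}$-measurable. Call iteration $k$ *$(\varepsilon,M)$-fast* if

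$$\tau_k=1,\qquad\|x^k\|\le\varepsilon,\qquad\|x^k+\xi^k\|\le\min\{\varepsilon,M\delta_k\}\|x^k\|. \tag{13}$$

**Lemma 3** *For every integer $j\ge2$ and every $M\ge1$ there are $\varepsilon>0$ and $\rho\in(0,1)$ with the following property. Let $Q\ne0$ be a homogeneous polynomial of degree $j$, and let $K>0$. Let $E_k$ be the event that iteration $k$ is $(\varepsilon,M)$-fast and*

$$|Q(x^k)+\langle Q'(x^k),\xi^k\rangle|\le K\|x^k\|^{j+1}. \tag{14}$$

*Then there is $C=C(Q,K,M)$ such that, for all $k\ge0$ and $N\ge1$,*

$$\mathbb P(E_k\cap\dots\cap E_{k+N-1}\mid\mathcal F_k)\le C\rho^N\frac{\|x^k\|^j}{|Q(x^k)|}\quad\text{on }\{Q(x^k)\ne0\}. \tag{15}$$

*Proof* Rescaling $Q$ and $K$, we may assume that $|Q(x)|\le\|x\|^j$. Set

$$p=\frac1{32j^2},\qquad b=(1-16j^2p^2)^{-1/2}=(1-p/2)^{-1/2}.$$

Since $\log b\le p/2<p\log2$, we can choose $\varepsilon\in(0,1/40]$ such that

$$\rho_0=b\big(2^{-p}+(4\varepsilon)^p(1+M)\big)<1.$$

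Let $\rho=(1+\rho_0)/2$. Define

$$V(x)=\frac{\|x\|^j}{|Q(x)|}\ge1,\qquad Y(x)=\big(\|x\|V(x)^2\big)^p,$$

with both equal to $+\infty$ where $Q(x)=0$.

Consider one step. Fix values $x,\xi,\delta$ satisfying the inequalities in (13) and (14), with $Q(x)\ne0$. Put

$$y=x+\xi,\quad e=\frac{\|y\|}{\|x\|}\le\varepsilon,\quad h=\frac e\delta\le M,\quad\theta=4(\delta+e)\le\frac12,\quad\omega=\delta\zeta.$$

The next point is

$$x^+=x+\frac{\xi}{1+\omega}=\frac{\omega x+y}{1+\omega},$$

so $\|x^+\|\le\theta\|x\|$. As a polynomial in $\omega$,

$$Q(\omega x+y)=Q(x)\prod_{i=1}^j(\omega+\nu_i),\qquad\nu_i\in\mathbf C.$$

Comparing the coefficients of $\omega^{j-1}$ and using Euler's identity, we obtain

$$\sum_{i=1}^j\nu_i=\frac{\langle Q'(x),y\rangle}{Q(x)}=j-1+\frac{Q(x)+\langle Q'(x),\xi\rangle}{Q(x)}. \tag{16}$$

Since $V$ is homogeneous of degree zero, for all but finitely many $\zeta$,

$$V(x^+)\le V(x)\prod_{i=1}^jR_i,\qquad R_i=\frac{|\omega|+e}{|\omega+\operatorname{Re}\nu_i|}=\frac{|\zeta|+h}{|\zeta+\operatorname{Re}\nu_i/\delta|}. \tag{17}$$

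Let $I\subset\{1,\dots,j\}$ be nonempty and $t\in\{p,2p\}$. Hölder's inequality and Lemma 2 with $q=t|I|\le2pj$ give

$$\mathbb E\prod_{i\in I}R_i^t\le b(1+h). \tag{18}$$

Furthermore, $\theta h=4e(1+h)$, and so

$$\theta^ph=(\theta h)^ph^{1-p}\le(4\varepsilon)^p(1+M).$$

Together with $\theta\le1/2$, this yields

$$b(1+h)\theta^p\le\rho_0. \tag{19}$$

From $\|x^+\|\le\theta\|x\|$ and (17)–(19), we conclude that

$$\mathbb EY(x^+)\le\rho_0Y(x). \tag{20}$$

To estimate $V^p$, suppose first that $5K\|x\|V(x)\le1$. By (14), the last term in (16) then has absolute value at most $1/5$. Hence some $\nu_i$, say $\nu_1$, satisfies

$$\operatorname{Re}\nu_1\ge1-\frac6{5j}\ge\frac25.$$

As $|\omega|\le1/10$, we get $R_1\le\frac{10}3(\delta+e)\le\theta$. Applying (18) to the other factors and using (19) gives $\mathbb EV(x^+)^p\le\rho_0V(x)^p$.

If instead $5K\|x\|V(x)>1$, then (17) and (18) give

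$$\mathbb EV(x^+)^p\le b(1+M)V(x)^p\le C_0Y(x),\qquad C_0=b(1+M)(5K)^p.$$

In both cases,

$$\mathbb EV(x^+)^p\le\rho_0V(x)^p+C_0Y(x). \tag{21}$$

Now set $W=V^p+\Gamma Y$, where $\Gamma=C_0/(\rho-\rho_0)$. By (20) and (21), $\mathbb EW(x^+)\le\rho W(x)$.

All conditions defining $E_k$, except $\tau_k=1$, are $\mathcal F_k$-measurable. On $E_k$, the point $x^{k+1}$ equals $x^+$. Therefore

$$\mathbb E\big[\mathbf 1_{E_k}W(x^{k+1})\mid\mathcal F_k\big]\le\rho W(x^k).$$

Iterating and using $W\ge1$, we bound the probability in (15) by $\rho^NW(x^k)$. That probability is zero if $\|x^k\|>\varepsilon$. If $\|x^k\|\le\varepsilon$, then $W(x^k)\le(1+\Gamma)V(x^k)$, because $2p\le1$. □

**Proposition 2** *Let $g:\mathbf R^n\to\mathbf R$ be of class $C^{m+1}$ near $0$, $m\ge2$, with $g(0)=0$ and $g'(0)=0$. For the process (12), the following holds with probability one. Suppose that*

(i) *$x^k\to0$;*

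(ii) *$\tau_k=1$ and $g(x^k)+\langle g'(x^k),\xi^k\rangle=0$ for all large $k$;*

(iii) *$\|x^k+\xi^k\|=o(\|x^k\|)$ and $\|x^k+\xi^k\|=O(\delta_k\|x^k\|)$, with constants that may depend on the run.*

*Then $g^{(j)}(0)[x^k]^j=0$ for all $j=2,\dots,m$ and all $k\ge0$.*

*Proof* Let $Q_j(x)=g^{(j)}(0)[x]^j/j!$. We discard two null events.

First, condition on $\mathcal F_k$. If the polynomial $t\mapsto Q_j(x^k+t\xi^k)$ is not identically zero, it has finitely many roots. Only countably many values of $\zeta_k$ can then make $\tau_k/(1+\delta_k\zeta_k)$ a root. Thus, almost surely, for all $j$ and $k$,

$$Q_j(x^{k+1})=0\ \Longrightarrow\ Q_j(x^k+t\xi^k)=0\ \text{ for all }t\in\mathbf R. \tag{22}$$

Second, apply Lemma 3 to each nonzero $Q_j$ and to all positive integers $M$ and $K$. Letting $N\to\infty$, we see that almost surely there are no $j,M,K,k_0$ such that $Q_j(x^{k_0})\ne0$ and the corresponding events $E_k$ occur for all $k\ge k_0$.

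Take a run outside these two null events that satisfies (i)–(iii) and violates the conclusion. Let $j$ be the least degree for which $Q_j$ is nonzero at some iterate. By (22), $Q_j(x^k)\neq0$ for all large $k$.

For $2\le i<j$, the form $Q_i$ vanishes at all iterates. By (22), also $\langle Q_i'(x^k),\xi^k\rangle=0$ for all $k$. Since $\|\xi^k\|\le2\|x^k\|$ for large $k$, Taylor's formula and (ii) give

$$Q_j(x^k)+\langle Q_j'(x^k),\xi^k\rangle=O(\|x^k\|^{j+1}).$$

Hence (14) holds for some integer $K$ and all large $k$. By (i)–(iii), there is an integer $M$ such that, for every $\varepsilon>0$, all sufficiently late iterations are $(\varepsilon,M)$-fast. This is the second event that we discarded. □

*Proof* (of Theorem 1) Let $S$ be the set of stationary points that have a noncritical multiplier. By (9), each noncritical pair $(\bar x,\bar\lambda)$ has a neighborhood in which every zero of $\Phi$ has primal part $\bar x$. Countably many of these neighborhoods cover all noncritical pairs, so $S$ is countable.

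Apply Proposition 2, with $\tau_k\equiv1$ and the origin moved to $\bar x$, to every $\bar x\in S$ and every component $g$ of $PF$. Note that $g(\bar x)=0$ and $g'(\bar x)=0$. Outside a single null event, all these implications hold.

Consider such a run that satisfies the hypotheses of the theorem. By (3)–(5), $d^k\to0$, and hence $\Phi(z^k)=-\Phi'(z^k)d^k\to0$. The accumulation points of $\{\lambda^k\}$ therefore form a nonempty compact subset of $\Lambda(\bar x)$.

Suppose that all of them are noncritical. Then $\bar x\in S$. Covering this compact set by finitely many neighborhoods from Lemma 1, we obtain

$$\|x^k+\xi^k-\bar x\|=O(\|d^k\|\|x^k-\bar x\|).$$

Since $d^k\to0$ and $\delta_k\ge c\|d^k\|$ for large $k$, condition (iii) holds. Condition (ii) follows from $F(x^k)+F'(x^k)\xi^k=0$. This proves (7).

If $F$ is analytic, then almost surely the same implication holds for every $m$. In the second alternative, the analytic function $t\mapsto PF(\bar x+t(x^k-\bar x))$ then has zero Taylor series at $t=0$. This gives (8). □

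*Proof* (of Corollary 1) For each degenerate $\bar x\in S$, choose $v\ne0$ with $(F'(\bar x))^{\rm T}v=0$. The analytic function $\langle v,F(\cdot)\rangle$ is not identically zero, so its zero set is null. Let $\mathcal N$ be the union of these countably many sets. Condition (8) with $k=0$ and $t=1$ implies $x^0\in\mathcal N$. □

*Proof* (of Theorem 2) Let $\bar x=0$ and $M=\max\{1,C_1/c\}$. Take $\varepsilon$ and $\rho$ from Lemma 3 with $j=m$.

If $z^k$ and $z^{k+1}$ belong to $U$, then

$$\|d^k\|\le\frac{\operatorname{diam}U}{\min\{10/11,\check\beta\}}.$$

For $U$ small enough, (5) and (10) then show that iteration $k$ is $(\varepsilon,M)$-fast.

Let $Q$ be a component of the form $x\mapsto PF^{(m)}(0)[x]^m$. The lower-order Taylor forms of $PF$ vanish. The linearized constraints therefore give (14) at such an iteration, with a fixed $K$. Choose the component for which $|Q(x^0)|\ge\sigma\|x^0\|^m/\sqrt l$, and apply (15) with $k=0$. There are only $l$ components, so $C$ can be taken independent of $z^0$. □

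## 4 Linesearch and other extensions

Randomization is compatible with globalization by the residual of the Lagrange system. Fix $\kappa\in(0,1/2]$ and let $\delta_k$ be as in (5). Set

$$\alpha_k=\beta_k=\frac{\tau_k}{1+\delta_k\zeta_k},$$

where $\tau_k$ is the largest of the numbers $1,\frac12,\frac14,\dots$ for which

$$\|\Phi(z^k+\alpha_kd^k)\|\le(1-\kappa\alpha_k)\|\Phi(z^k)\|.$$

**Proposition 3** *Theorem 1 and Corollary 1 remain valid for this method, for the runs in which $\inf_k\alpha_k>0$.*

*Proof* Proposition 2 allows backtracking. It is thus enough to show that $\tau_k=1$ eventually when all dual accumulation points are noncritical.

As before, $d^k\to0$. By (9) and (10), $\|\xi^k\|=O(\|\Phi(z^k)\|)$. The first trial value $\alpha$ belongs to $[10/11,10/9]$, so (11) gives

$$\|\Phi(z^k+\alpha d^k)\|\le(1/9+o(1))\|\Phi(z^k)\|.$$

Since $1-\kappa\alpha\ge4/9$, this value is accepted for all large $k$. □

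For any other backtracking test, such as one based on a nonsmooth penalty function, the same conclusions apply to the runs satisfying (4) in which the first trial value is eventually always accepted.

*Remark 1* If $\delta_k=c\min\{1,\|d^k\|\}$, the uniform distribution can be replaced by any distribution on $[-1,1]$ with a density bounded by some $D$. For example, taking $\zeta_k$ uniform on $[0,1]$ gives $\alpha_k\le1$.

To see this, add the requirement $\delta_k\le\varepsilon$ to (13). It holds wherever Lemma 3 is used, because $\|d^k\|$ is small there. The right-hand side of (18) and the constant $C_0$ acquire the factor $2D$, but now $\theta\le8\varepsilon$. The proof goes through with $\rho_0=2Db(1+M)(8\varepsilon)^p$, which is less than one for small $\varepsilon$.

*Remark 2* Proposition 2 involves neither the objective nor the Hessian of the Lagrangian. Let $F$ be analytic, let $\bar x$ be a feasible point with $F(x^0)\notin\operatorname{im}F'(\bar x)$, and use (5) with $\delta_k\equiv c$. Consider any method whose directions satisfy the linearized constraints. Then the event

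$$x^k\to\bar x,\qquad\|x^k+\xi^k-\bar x\|=o(\|x^k-\bar x\|)$$

has probability zero. In particular, no choice of quasi-Newton matrices produces superlinear steps in this situation.

## 5 Examples

We show that the main assumptions of Theorem 1 cannot simply be dropped. In each example $\bar x=0$, and the dual limit satisfies SOSC. The first example concerns constant stepsizes.

*Example 1* Fix $\alpha\in(0,1)$ and let $\alpha_k=\beta_k=\alpha$. Put

$$a=\frac{2\alpha^2}{1+\alpha},\qquad\phi(s)=(s-1)^2+a(s-1)+\frac{\alpha a}3.$$

Consider the polynomial data

$$f(x)=\tfrac12x_2^2,\qquad F(x)=\big(x_1,\ x_1^4\,\phi(x_2/x_1^2)\big),\qquad x\in\mathbf R^2.$$

Here $\Lambda(0)=\{0\}\times\mathbf R$, and SOSC holds when $\lambda_2>-1/2$.

Write $s=x_2/x_1^2$ and $\psi(s)=3\phi(s)/\phi'(s)-2s$. For $x_1\ne0$ and $s$ near $1$, the linearized constraints give $\xi=(-x_1,\,x_1^2\psi(s))$. Hence

$$x_1^{k+1}=(1-\alpha)x_1^k,\qquad s_{k+1}=\frac{s_k+\alpha\psi(s_k)}{(1-\alpha)^2}.$$

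Since $\psi(1)=\alpha-2$ and $\psi'(1)=-1/\alpha$, the recursion for $s_k$ has a fixed point at $1$ with zero derivative. Thus $s_k\to1$ whenever $s_0$ is close to $1$.

The dual step satisfies

$$\phi'(s)\eta_2=-(s+\psi(s))-\lambda_2\big(2(s+\psi(s))+2-a\big).$$

Using $\phi'(1)=a$ and $2\alpha-a=a/\alpha$, we find

$$\lambda_2^{k+1}=o(1)\lambda_2^k+\frac{1-\alpha^2}{2\alpha}+o(1).$$

It follows that $\lambda_2^k\to(1-\alpha^2)/(2\alpha)>0$. The remaining equation gives $\lambda_1^{k+1}=(1-\alpha)\lambda_1^k+o(1)$, so $\lambda_1^k\to0$.

An open set of starting points is therefore attracted to a multiplier satisfying SOSC, although $F_2(x^0)\ne0$. For $\alpha$ close to $1$, these stepsizes are a possible realization of (5) with $\delta_k\equiv c$. Hence "almost surely" cannot be replaced by "surely".

The second example shows that some lower bound on $\delta_k$ is needed.

*Example 2* On $\mathbf R^2$, let

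$$u(x)=(x_1^2-x_1,\ x_1^4-x_2),\qquad w(x)=x_2-x_1^2,\qquad\mathcal Dg=g+\langle g',u\rangle.$$

The flow $X_t$ of $u$ satisfies $\|X_t(x)\|=O(e^{-t}\|x\|)$ for $t\ge0$ and $x$ in a small complex neighborhood of $0$. If a polynomial $q$ is $O(\|x\|^2)$, then

$$g(x)=-\int_0^\infty e^tq(X_t(x))\,dt$$

is analytic near $0$ and solves $\mathcal Dg=q$. Let $\varphi(x_1)=O(x_1^4)$ and $F_2(x)$ be these solutions for $q=-x_1^4$ and $q=w^3$, respectively. Near $0$, set

$$f(x)=\tfrac12x_2^2+x_2\varphi(x_1),\qquad F(x)=\Big(\frac{x_1}{1-x_1},\ F_2(x)\Big).$$

Then $\mathcal DF_1=0$ and $\mathcal D(\partial f/\partial x_2)=0$. The multiplier $\bar\lambda=0$ satisfies SOSC, and the cubic Taylor form of $F_2$ is $-x_2^3/2$.

Let $\beta_k=1$, and let the $\alpha_k$ be arbitrary numbers with $|\alpha_k-1|\le\|d^k\|^7$. We show that for small $r>0$ the open set

$$\Omega=\{z\mid0<x_1<r,\ |w(x)|<x_1^4/4,\ \|\lambda\|<x_1^{9/10}\}$$

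is invariant.

On $\Omega$ we have $w(X_t(x))=x_1^2(e^{-t}-e^{-2t})+O(x_1^3e^{-t})$. Therefore

$$J(x):=\frac{\partial F_2}{\partial x_2}(x)=-3\int_0^\infty w(X_t(x))^2dt=-\frac{x_1^4}4+O(x_1^5).$$

The linearized constraints give

$$\xi=u+(0,\Delta),\qquad\Delta=-\frac{w^3}J,\qquad|\Delta|\le\Big(\frac1{16}+o(1)\Big)x_1^8.$$

Differentiating $\mathcal DF_2=w^3$ in $x_2$ gives $\langle J',u\rangle=3w^2$. The second component of the linearized stationarity equation is thus

$$J\lambda_2^+=-\Delta-\lambda_2\langle J',\xi\rangle=O(x_1^8),$$

so $\lambda_2^+=O(x_1^4)$. The first component gives $\lambda_1^+=O(x_1^4+x_1\|\lambda\|)$.

Consequently $\|d\|=O(x_1^{9/10})$ and $|\alpha-1|=o(x_1^6)$. Since $\xi_1=O(x_1)$ and $\xi_2=O(x_1^2)$, we obtain

$$x_1^+=x_1^2+o(x_1^7),\qquad w(x^+)=\Delta+o(x_1^8),\qquad\|\lambda^+\|=O(x_1^{19/10}).$$

Hence $z^+\in\Omega$. Every trajectory starting in $\Omega$ converges to $(0,0)$, although (7) fails for $j=3$.

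The last example shows that (8) can fail for $C^\infty$ constraints.

*Example 3* Let $n=l=1$, $f(x)=x^2/2$, $x^0=1$, $\delta_k=1/10$ and $\beta_k=1$. Define $\tilde x^k=\prod_{i<k}(1-\alpha_i)$. Then $|\tilde x^k|\le9^{-k}$, and $\tilde x^k$ has no atoms for $k\ge1$. We can therefore choose disjoint short closed intervals $T_j$ centered at $2^{-j}$, $j\ge1$, such that $\{|\tilde x^k|\}$ visits $T_j$ with probability at most $2^{-j-1}$.

Let $\vartheta_j$ be a smooth nondecreasing function that equals $0$ to the left of $T_j$ and $1$ to the right of it. Set

$$F(x)=x\sum_{j\ge1}c_j\vartheta_j(|x|),$$

where $c_j>0$ decrease so fast that the series converges locally uniformly with all derivatives. Then $F$ is flat at $0$, $F(x^0)\ne0$, and every multiplier satisfies SOSC.

If $x\neq0$ and $|x|\notin\bigcup_jT_j$, then $F$ is linear near $x$ with nonzero slope. The Newton direction there is $(-x,-\lambda)$. With probability at least $1/2$, we thus have $x^k=\tilde x^k$ for all $k$, and the trajectory converges to $(0,0)$.

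## 6 Mixed equality and inequality constraints

We now consider the problem

$$\text{minimize }f(x)\ \text{ subject to }F(x)=0,\ G(x)\le0, \tag{23}$$

with $z=(x,\lambda,\mu)$ and $L(z)=f(x)+\langle\lambda,F(x)\rangle+\langle\mu,G(x)\rangle$. The SQP method computes a stationary point $\xi^k$ of the subproblem

$$\begin{aligned}&\text{minimize}&&\langle f'(x^k),\xi\rangle+\tfrac12\Big\langle\frac{\partial^2L}{\partial x^2}(z^k)\xi,\xi\Big\rangle\\&\text{subject to}&&F(x^k)+F'(x^k)\xi=0,\quad G(x^k)+G'(x^k)\xi\le0,\end{aligned}$$

together with an associated multiplier $(\lambda^{k+1},\mu^{k+1})$. Any $\mathcal F_k$-measurable choice is allowed. We set $x^{k+1}=x^k+\alpha_k\xi^k$, where $\alpha_k$ is given by (5) with $d^k=(\xi^k,\lambda^{k+1}-\lambda^k,\mu^{k+1}-\mu^k)$.

At a Karush–Kuhn–Tucker (KKT) point $\bar z$, let

$$I_+=\{i\mid\bar\mu_i>0\},\qquad I_0=\{i\mid G_i(\bar x)=0=\bar\mu_i\}.$$

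Following [8], the multiplier is *critical* if there is $(\xi,\eta,\nu)$ with $\xi\ne0$ such that

$$\frac{\partial^2L}{\partial x^2}(\bar z)\xi+(F'(\bar x))^{\rm T}\eta+(G'(\bar x))^{\rm T}\nu=0,\qquad F'(\bar x)\xi=0,\qquad G'_{I_+}(\bar x)\xi=0,$$

$$0\le\nu_{I_0}\perp G'_{I_0}(\bar x)\xi\le0,\qquad\nu_i=0\ \text{ for } i\notin I_+\cup I_0.$$

Multipliers satisfying the usual SOSC on the critical cone are noncritical. We use one published fact [8, Proposition 3 and Remark 2]. If the multiplier is noncritical, then for $z$ near $\bar z$,

$$\|x-\bar x\|=O(\|\mathcal R(z)\|),\qquad\mathcal R(z)=\Big(\frac{\partial L}{\partial x}(z),\ F(x),\ \min\{\mu,-G(x)\}\Big). \tag{24}$$

**Theorem 3** *Let $f\in C^3$, and let $F$ and $G$ be real-analytic on $\mathbf R^n$. There is a null set $\mathcal N\subset\mathbf R^n$ such that for every starting point with $x^0\notin\mathcal N$ the following holds almost surely. If the above method converges to $\bar z$ and $(\bar\lambda,\bar\mu)$ is noncritical, then every linear relation among the gradients at $\bar x$ of the components of $(F,G_{I_+})$ is satisfied identically by these components themselves.*

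*In particular, if the constraint functions active at $\bar x$ are linearly independent as functions, then the dual limit is critical or is a vertex of the multiplier set.*

The discussion in [5, Sect. 6] assumes that the active sets of the subproblems eventually stop changing. Theorem 3 needs neither this nor strict complementarity.

*Proof* By (24) and the covering argument in the proof of Theorem 1, only countably many pairs $(\bar x,I_+)$ arise from noncritical KKT points. Call such a pair *bad* if some linear combination $g\not\equiv0$ of the components of $(F,G_{I_+})$ satisfies $g'(\bar x)=0$. Fix one such $g$ for each bad pair, and let $\mathcal N$ be the union of the zero sets of these functions. Discard the null events of Proposition 2 for all these $g$ and all $m$.

Suppose that a remaining run converges to a noncritical $\bar z$ whose pair is bad. Then $d^k\to0$. The KKT conditions of the subproblem, Taylor's formula and the Lipschitz continuity of the minimum give

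$$\|\mathcal R(z^k+d^k)\|=O(\|\xi^k\|\|d^k\|).$$

As in Lemma 1, (24) then implies (10) for large $k$. This yields condition (iii) of Proposition 2.

For $i\in I_+$ and large $k$ we have $\mu_i^{k+1}>0$, so the $i$th linearized inequality is active. Hence $g(x^k)+\langle g'(x^k),\xi^k\rangle=0$, which is condition (ii). By Proposition 2 and analyticity, $g(x^0)=0$. This contradicts $x^0\notin\mathcal N$ and proves the first assertion.

If the active constraint functions are linearly independent, the first assertion says that the gradients of the components of $(F,G_{I_+})$ are linearly independent at $\bar x$. This is the standard characterization of a vertex of the multiplier polyhedron. □

## 7 Concluding remarks

For analytic, nonredundant constraints and stepsizes (5), the tendency described in [5] is an almost sure law. Outside a null set of starting points, a trajectory that converges to a degenerate point has a critical dual limit. The proof uses only the linearized constraints and the fact that steps near a noncritical multiplier are superlinear. This is why the corank and the second-order structure of the problem play no role.

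We have not proved that the iterates converge. Nor do our theorems cover exactly unit stepsizes, for which Example 2 shows that further assumptions on the data are necessary. A quantitative question also remains. Perturbations of the stepsize of order $\|d^k\|$ are sufficient, while those of order $\|d^k\|^7$ are not. We do not know the threshold exponent.
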